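# Exact regeneration times for Markov chains with unknown transition kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative methods for Harris recurrent chains rely on the Nummelin splitting variables, whose law depends on the unknown transition density. Existing statistical procedures insert a density estimator and obtain blocks that are only approximately independent. We show that the true splitting variables can be generated from one observed trajectory. Suppose that, on a small set, the transition depends on $k$-dimensional reductions of the present and next states through a density of Hölder smoothness $s$. Our algorithm reads a continuation of the trajectory and splits the first $n$ transitions with exactly the Nummelin law. The critical length of the continuation is $n^{\max(1,2k/s)}$. It drops to $n^{\max(1,k/s)}$ if a vanishing error in total variation is allowed. Both orders are optimal, and neither involves the ambient dimension. In particular, a number of asymptotically i.i.d. blocks proportional to the sample size can be cut from the data if and only if $s>k$. For a Gaussian low-rank VAR(1) process in dimension $d$ with unknown coefficients, we obtain of order $N$ regenerations from nearly $N+d$ additional observations.

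**Keywords:** Nummelin splitting technique, Regenerative block bootstrap, Bernoulli factory, Dimensionality reduction, Minimax lower bounds, VAR process

## 1. Introduction and motivations

A Markov chain with a known atom can be cut into independent and identically distributed blocks, and inference then proceeds almost as for independent data. The Regenerative Block Bootstrap (RBB) of Bertail and Clémençon [3] is a good example. It needs no block length, and it reaches the accuracy $O_P(n^{-1})$ of the i.i.d. bootstrap.

Most chains on a continuous state space have no atom. The splitting technique [2, 14] creates one by attaching a binary variable $Y_t$ to each transition, but drawing $Y_t$ requires the transition density. The Approximate Regenerative Block Bootstrap of [3] replaces this density by an estimator. Related regenerative methods exist for empirical likelihood [9] and for suprema of additive functionals [6]. With an estimated density the blocks are dependent, and the effect of this dependence must be studied again for each statistic.

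Bertail, Dudek and Łukasiewicz [4] point out that the approximation deteriorates quickly with the dimension. For a low-rank VAR(1) process, they reduce the dimension before estimating the density. Their Theorem 3.4 addresses the central question: does the estimated splitting cut the trajectory at the right places? The argument given there bounds the probability of an error at a single time. To treat the blocks as i.i.d., one needs all the cuts to be right simultaneously.

In this paper we determine when this can be achieved, and at what cost. The main idea is that an accurate estimate of the density is unnecessary. Since $Y_t$ is random anyway, noise in its success probability is harmless, provided that the noise is centred and independent from one $t$ to another. We therefore give each transition its own supply of later observations, and we convert this supply directly into $Y_t$.

The table shows how many additional observations are used to split $n$ transitions, when the reduced dimension is $k$ and the smoothness is $s$. Corollary 3.4 gives the precise meaning of the last two rows.

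| Splitting | Additional observations | Linear cost |
|---|---|---|
| Plug-in, vanishing total variation error (usual bound) | $n^{1+k/s}$ | for no finite $s$ |
| Optimal, vanishing total variation error | $n^{\max(1,k/s)}$ | if and only if $s>k$ |
| Optimal, no error | $n^{\max(1,2k/s)}$ | if and only if $s>2k$ |

The paper makes three contributions. First, we construct an algorithm that attains the last two rows (Theorem 3.2). In its exact mode, every result about the split chain becomes a result about blocks computed from the data. Second, we prove matching lower bounds (Theorem 3.3). The bound giving the threshold $s=k$ holds for every way of cutting the trajectory, whether or not it comes from a minorization. Third, we treat the Gaussian version of the VAR(1) model of [4] with unknown reduction, and we let the dimension grow almost linearly with the sample size (Theorem 4.1).

The closest earlier idea is due to Lee, Doucet and Łatuszyński [11], who generate splitting variables with a Bernoulli factory. This tool itself originates in regenerative simulation [1, 10]. They assume a singleton atom, and they can simulate repeatedly from any chosen state. Here there is no atom, the chain is only observed, and typically no state is ever visited twice. We also use the comparison of real and synthetic observations from noise-contrastive estimation [7] (see [19] for transition kernels), Kaczmarz projections [17], and random truncation of series [16]. The threshold $s=k$ is half the dimension of a transition, as in the theory of asymptotic equivalence [5, 15].

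Section 2 sets out the framework. Section 3 contains the algorithm and the main theorems. Section 4 deals with the VAR(1) process, and Section 5 lists open questions. The proofs are in the Appendix.

## 2. Markov chains

We first state the assumptions. We then recall the splitting technique and explain the limits of its plug-in version.

### 2.1. Markov chains with a reduction

Let $(X_t)_{t\ge0}$ be a Markov chain on a standard Borel space $E$, with transition probability $\Pi$ and arbitrary initial law. We observe $X_1,X_2,\dots$ and write $\mathbf X_{n+1}=(X_1,\dots,X_{n+1})$. Two known measurable maps $u,v:E\to\mathbb R^k$ reduce the present and the next state. Put
$$I=[0,1]^k,\qquad S=u^{-1}(I),\qquad S'=v^{-1}(I),\qquad Z_t=(u(X_t),v(X_{t+1})).$$

We write $|A|$ for Lebesgue measure, $|z|$ for the supremum norm, and $\|\cdot\|$ for the Euclidean or operator norm. Total variation distance is denoted by $d_{TV}$.

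Fix known constants $s>0$ and $0<\delta_0<c_0<L$, and let $\ell=\lceil s\rceil-1$. The class $H(s,L)$ consists of the functions on $I^2$ whose partial derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $L$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(k,s,L,c_0,\delta_0)$.

**Assumption 1.** *There are a probability measure $\Phi$ on $S'$ under which $v$ is uniform on $I$, a measurable $f:S\times S'\to[c_0,L]$, a function $p\in H(s,L)$ with $p\ge c_0$, and a number $\gamma\ge0$, such that*
$$\Pi(x,dy)=f(x,y)\Phi(dy),\qquad |f(x,y)-p(u(x),v(y))|\le\gamma\qquad(x\in S,\ y\in S').$$

**Assumption 2.** *From every starting point, the chain visits $S$ infinitely often almost surely. For all $x\in E$ and all Borel sets $A\subset I$,*
$$c_0|A|\,\mathbb I\{x\in S\}\le\Pi(x,u^{-1}(A))\le L|A|.$$

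None of $\Phi$, $f$, $p$, $\gamma$ needs to be known, and no mixing rate is assumed. The number $\gamma$ allows for an imperfect reduction, such as one fitted on an earlier part of the trajectory.

**Remark 2.1.** The usual nonparametric setting is $E=\mathbb R^k$, $u=v=\mathrm{id}$ and $\gamma=0$. A high-dimensional example is the multiple-index model
$$X_{t+1}=\alpha\,g(\beta^\top X_t)+\epsilon_{t+1},\qquad \epsilon_{t+1}\sim\mathcal N_d(0,\Omega),$$
where $g:\mathbb R^k\to\mathbb R^k$ is bounded with smoothness $s$, and $\alpha^\top\Omega^{-1}\alpha=\beta^\top\Omega\beta=\mathbf I_k$. Take $u(x)=\beta^\top x$ and $v(y)=\alpha^\top\Omega^{-1}y$. Since $v$ is sufficient for the mean, both assumptions hold with $\gamma=0$ and with constants free of $d$. We allow two maps because a regeneration of $\beta^\top X_t$ need not make the other coordinates of the next state independent of the past.

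### 2.2. Splitting technique

Fix $0<\delta\le\delta_0$. Assumption 1 gives the minorization $\Pi(x,\cdot)\ge\delta\Phi$ for $x\in S$. In the retrospective form of the splitting technique [12], the variables $Y_t\in\{0,1\}$ are independent given the trajectory, with
$$P(Y_t=1\mid X)=\frac{\delta\,\mathbb I\{Z_t\in I^2\}}{f(X_t,X_{t+1})}.\tag{1}$$
Given the past and $Y_t=1$, the state $X_{t+1}$ has law $\Phi$. Hence, if $\tau_1<\tau_2<\cdots$ are the times at which $Y_t=1$, the blocks
$$\mathbf B_j=(X_{\tau_j+1},\dots,X_{\tau_{j+1}}),\qquad j\ge1,\tag{2}$$
are i.i.d. We denote by $\mathbf S_n$ the law of $(\mathbf X_{n+1},\mathbf Y_n)$, where $\mathbf Y_n=(Y_1,\dots,Y_n)$, and we put $N=\delta n$. For a stationary chain with law $\mu$, the expected number of cuts is $N\mu(S)$.

Our goal is to compute $\hat{\mathbf Y}_n$, from the observations and independent random numbers, so that $(\mathbf X_{n+1},\hat{\mathbf Y}_n)$ has law $\mathbf S_n$.

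### 2.3. The cost of estimating the density

Suppose that $f$ in (1) is replaced by an estimator built from $m$ further observations. The squared errors add up over the cuts, and the minimax mean squared error on $I^2$ is of order $m^{-s/(s+k)}$. The resulting Kullback–Leibler bound is of order $Nm^{-s/(s+k)}$. It is small only if $m\gg N^{1+k/s}$, which is superlinear for every $s$.

## 3. Main results and algorithms

The construction has three layers. Later transitions are turned into labelled points, the labelled points are turned into bits, and a Bernoulli factory turns the bits into $\hat Y_t$. For the last layer we use the following result of Nacu and Peres [13, Theorem 2 and Proposition 21].

**Fact.** *Let $g$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. There is an algorithm, called a factory, which reads i.i.d. Bernoulli$(\pi)$ bits, stops, and returns a Bernoulli$(g(\pi))$ bit, for every $\pi$ in the interval. The number of bits read has exponential tails, uniformly in $\pi$.*

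### 3.1. From transitions to labelled points

We read the trajectory from time $n+1$ on, in *rounds*. A round starts at the next time $t$ at which $X_t\in S$. It ends at time $t+2$, when the next round may start.

In each round, draw a fair bit $B$ and a uniform point $U\in I$, and form the *probe*
$$\zeta=\begin{cases}(u(X_{t+1}),v(X_{t+2}))&\text{if }B=0,\\ (u(X_{t+1}),U)&\text{if }B=1.\end{cases}$$
We call $B$ its *label*. Probes outside $I^2$ are ignored. Each round accounts for at most two visits to $S$. For a stationary ergodic chain, $m$ rounds therefore take at most $(2+o_P(1))m/\mu(S)$ observations.

Put $q=1/(1+p)$ and $J=[(1+L)^{-1},(1+c_0)^{-1}]$.

**Lemma 3.1.** *Given the past at the start of a round, the probe has a density at least $c_0/2$ on $I^2$. Given also $\zeta\in I^2$, the probability that $B=1$ lies in $J$ and differs from $q(\zeta)$ by at most $\gamma$.*

### 3.2. From labelled points to bits

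Given a *target* $z\in I^2$, we want a bit with success probability $\frac12+\eta q(z)$, where $\eta>0$ is a known constant. The difficulty is that the probes fall near $z$ but never on it, and their law is unknown and changes with time.

A *cell* is a dyadic subcube of $I^2$. For $\zeta$ in the cell of side $r$ that contains $z$, let $\varphi(\zeta)$ be the vector of all monomials of degree at most $\ell$ in $(\zeta-z)/r$. Note that $\|\varphi\|\ge1$.

There is $\kappa=\kappa(k,\ell)\in(0,1)$ such that, for every vector $a$, the inequality
$$|\langle a,\varphi(\zeta)\rangle|\ge\kappa\|a\|\,\|\varphi(\zeta)\|\tag{3}$$
holds on at least a fraction $\kappa$ of the cell. Indeed, the average over the cell of the squared cosine between $a$ and $\varphi$ is positive. It is also continuous in $a/\|a\|$ and in the relative position of $z$. By compactness it is at least some $2\kappa>0$, and (3) then holds on a fraction at least $2\kappa-\kappa^2$. Set $\lambda=\sqrt{1-\kappa^2}$.

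The *state* of a target is a finitely supported signed measure $e$, initially the point mass $[z]$. It records that the next bit should have success probability $\frac12+\eta\,e(q)$, where $e(q)=\int q\,de$. Write
$$\bar e=\int\varphi\,de,\qquad \varrho(e)=\int|\zeta-z|^s\,|e|(d\zeta).$$
The procedure has a *budget mode* and an *exact mode*.

**Algorithm 3.1 (Update of a target by a probe in its cell).**

1. If (3) fails for $a=\bar e$, do nothing. Otherwise *accept* the probe and put $w=\langle\bar e,\varphi(\zeta)\rangle/\|\varphi(\zeta)\|^2$. Then perform step 2 with probability $1-\lambda$, and step 3 with probability $\lambda$.
2. Emit a bit with success probability $\frac12+\eta wB/(1-\lambda)$, and reset $e$ to $[z]$.
3. Replace $e$ by $(e-w[\zeta])/\lambda$. In exact mode, if now $\varrho(e)>1$, emit the bit returned by Algorithm 3.2 for $e$, and reset $e$ to $[z]$.

By (3), $\|\bar e-w\varphi(\zeta)\|\le\lambda\|\bar e\|$. Increasing $r$ cannot increase $\|\bar e\|$ either. Thus $\|\bar e\|\le1$ and $|w|\le1$ at all times. In exact mode we also have $\varrho(e)\le2/\lambda$.

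Let $q_z$ be the Taylor polynomial of $q$ at $z$, of degree $\ell$. Since $q\in H(s,C)$, its coefficients in the basis $\varphi$ are bounded, and
$$|q(\zeta)-q_z(\zeta)|\le C|\zeta-z|^s.\tag{4}$$
So there is a known $C_1$ such that $|e(q_z)|\le C_1$ in both modes and $|e(q)|\le C_1$ in exact mode. We choose
$$\eta=\min\{(1-\lambda)/2,\ 1/(4C_1)\}.$$
Using (4), we also fix a power of two $r_*\le1$ such that $q_z(\zeta)\in[0,1]$ whenever $|\zeta-z|\le r_*$.

The next algorithm removes the Taylor remainder. It is expensive, but it is called rarely.

**Algorithm 3.2 (A bit with success probability $\frac12+\eta\,e(q)$).**

1. Let $a=\lceil |e|(I^2)\rceil$. Take a factory for $\pi\mapsto\frac12+a(\pi-\frac12)$ on the interval $|\pi-\frac12|\le1/(4a)$, and let $K_a$ bound its expected number of inputs. Choose a power of two $r(a)\le r_*$ with $K_a\,r(a)^s\le(1-\lambda)/2$.
2. To produce one input, select the atom $z'$ of $e$ with probability $|e(\{z'\})|/a$. If no atom is selected, use a fair bit. Otherwise run Algorithm 3.1 in exact mode on fresh rounds, with the single target $z'$ and side $r(a)$, until it emits a bit. Flip this bit if $e(\{z'\})<0$.
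3. Feed such inputs to the factory, and return its output.

### 3.3. Splitting algorithm

Let $m$ be the intended number of rounds, and let $\Lambda$ be a large constant, fixed in Lemma A.3. Let $r_0$ be the smallest power of two with $mr_0^{2k}\ge\Lambda$. For $m$ large enough that $r_0\le r_*$, put
$$r_j=2^jr_0,\qquad m_j=\lfloor 2^{-j-1}m\rfloor,\qquad 0\le j\le j_*,\quad\text{where }r_{j_*}=r_*.$$

**Algorithm 3.3 (Splitting without density estimation).**

1. Keep each $t\le n$ with $Z_t\in I^2$ independently with probability $\delta/\delta_0$. The kept points $Z_t$ are the targets. Set $\hat Y_t=0$ at all other times.
2. Give each target its own factory for the function
$$\tfrac12+\eta x\ \longmapsto\ \delta_0\,x/(1-x),\qquad x\in J.$$
3. For $j=0,\dots,j_*$, run *phase* $j$, which consists of $m_j$ rounds. Offer each probe to the earliest unfinished target in its cell of side $r_j$, if there is one, and apply Algorithm 3.1. Rounds used inside Algorithm 3.2 do not count towards $m_j$.
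4. Pass each emitted bit to the factory of its target. When this factory stops, the target is finished and the output is $\hat Y_t$.
5. In budget mode, set $\hat Y_t=0$ for the targets still unfinished after phase $j_*$. In exact mode, prolong this phase until all targets are finished.

### 3.4. Validity of the algorithm

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $N=\delta n$. There are constants $C_0$ and $C$, depending only on $(k,s,L,c_0,\delta_0)$, such that the following holds for all $m\ge C_0(1+N)$.*

*(a) In budget mode, Algorithm 3.3 uses at most $m$ rounds, and*
$$d_{TV}\big(\mathrm{Law}(\mathbf X_{n+1},\hat{\mathbf Y}_n),\mathbf S_n\big)\le C\sqrt N\,\big(m^{-s/(2k)}+\gamma\big).$$

*(b) If $\gamma=0$, then in exact mode the algorithm stops almost surely, and*
$$\mathrm{Law}(\mathbf X_{n+1},\hat{\mathbf Y}_n)=\mathbf S_n.$$
*The probability that it uses more than $m$ rounds in total is at most $CNm^{-s/(2k)}$.*

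**Remark 3.1.** The identity in (b) holds for every $n$ and every $s>0$. Any statistic, test or resampling scheme applied to $(\mathbf X_{n+1},\hat{\mathbf Y}_n)$ has the law it would have if the split chain were observed. For example, whenever the split chain meets the hypotheses of the second-order theory of the RBB in [3], its conclusions hold for our blocks. In budget mode, all coverage probabilities and test levels are preserved up to the bound in (a). In both cases the statistics are computed from $\mathbf X_{n+1}$, and the continuation serves only to cut. If the cost is linear, a small $\delta$ makes the continuation an arbitrarily small fraction of the data, while the number of blocks remains proportional to $n$.

### 3.5. Optimality

Assume that $c_0<1<L$, and fix $\delta$. Let $\mathcal P$ be the class of chains on $E=I$ with uniform initial law and transition density $p\in H(s,L)$, $p\ge c_0$. These chains satisfy both assumptions with $u=v=\mathrm{id}$ and $\gamma=0$. A *procedure* is any randomized function of the observations.

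**Theorem 3.3.**

*(a) Suppose that a sequence of procedures uses $m_n$ additional observations, and that $\sup_{\mathcal P}d_{TV}(\mathrm{Law}(\mathbf X_{n+1},\hat{\mathbf Y}_n),\mathbf S_n)\to0$. Then $\liminf m_n/n\ge\delta/(1-\delta)$.*

*(b) For all $a\in(0,\frac12)$ and $A>0$ there is $c>0$ with the following property. Let $n$ be large and $n\le M\le An^{k/s}$. Let a procedure select, from $\mathbf X_{M+1}$, times $1\le\tau_1<\dots<\tau_{2\lfloor an\rfloor+1}\le n$. Then, for some chain in $\mathcal P$, the joint law of the resulting blocks (2) is at total variation distance at least $c$ from every i.i.d. law.*

*(c) For every $A>0$ there is $c>0$, which may also depend on $\delta$, with the following property. Let $n$ be large and $n\le M\le An^{2k/s}$. Suppose that a sequential procedure produces exactly $\mathbf S_n$ for every chain in $\mathcal P$. Then, when $p\equiv1$, it reads beyond $X_{M+1}$ with probability at least $c$.*

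By (a), no procedure confined to the observations being split can reproduce the whole vector $\mathbf Y_n$ over $\mathcal P$, however large $s$ is. This includes every plug-in procedure that uses only those observations.

Say that $m_n$ additional observations suffice for *asymptotic splitting* if the hypothesis of (a) can be met. Say that they suffice for *exact splitting* if some exact procedure stays within them with probability tending to one, uniformly over $\mathcal P$.

**Corollary 3.4.** *Put $\vartheta=k/s$ for asymptotic splitting and $\vartheta=2k/s$ for exact splitting. In both cases:*

1. *$m_n$ observations suffice if $m_n\ge Cn$ and $m_n/n^{\vartheta}\to\infty$;*
2. *they suffice only if $\liminf m_n/n>0$ and $m_n/n^\vartheta\to\infty$.*

*Moreover, one can cut from $n$ observations a number of consecutive blocks proportional to $n$, which are asymptotically i.i.d. in total variation uniformly over $\mathcal P$, if and only if $s>k$.*

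## 4. Algorithm for the high-dimensional VAR(1) process

We now let the reduction be unknown and the dimension large. The error made in estimating the reduction is shared by all the cuts. Our remedy is to add noise to this error until it becomes white. This is the classical device for comparing linear normal experiments [8].

**Assumption 3.** *The process $X_{t+1}=\mathbf FX_t+\epsilon_{t+1}$ in $\mathbb R^d$ is stationary and causal, with covariance matrix $\Sigma$. The innovations are i.i.d. $\mathcal N(0,\Omega)$ with $\Omega$ invertible. The matrix $\mathbf F$ has known rank $k$, and the nonzero singular values of $\Sigma^{-1/2}\mathbf F\Sigma^{1/2}$ lie in a known interval $[\rho_-,\rho_+]\subset(0,1)$.*

Here $k$ and $\rho_\pm$ are fixed. The dimension $d$ and the unknown matrices $\mathbf F$, $\Omega$ may depend on $n$.

Write $\Sigma^{-1/2}\mathbf F\Sigma^{1/2}=\mathbf U\mathbf D\mathbf V^\top$ for the singular value decomposition, with $\mathbf D$ of size $k\times k$. Put
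$$W(x,y)=\mathbf U^\top\Sigma^{-1/2}y+(\mathbf I_k-\mathbf D^2)^{-1}\mathbf D\mathbf V^\top\Sigma^{-1/2}x,\qquad W_t=W(X_t,X_{t+1}).$$
The cross term of $\|W\|^2/2$ equals $y^\top\Omega^{-1}\mathbf Fx$, which is also the cross term of the log transition density. Hence $e^{-\|W(x,y)\|^2/2}\,\Pi(x,dy)$ is a function of $x$ times a fixed probability measure. For $0<\delta\le1$, the rule
$$P(Y_t=1\mid X)=\delta\,2^{-k/2}e^{-\|W_t\|^2/2}\tag{5}$$
is therefore a Nummelin splitting of the full $d$-dimensional chain. By Jensen's inequality, its expected number of cuts is at least $c(k,\rho_+)\,\delta n$. In this section, $\mathbf S_n$ refers to (5).

**Algorithm 4.1 (Splitting a VAR(1) process with $m$ additional observations).**

1. Keep each $t\le n$ independently with probability $\delta$. Call the set of kept times $\mathcal K$.
2. From the additional observations, extract pairs $(x,y)=(X_t,X_{t+1})$. Separate them from each other and from $X_{n+1}$ by $\lceil2\log m/\log(1/\rho_+)\rceil$ steps. Form four groups of $n_0\asymp m/\log m$ pairs, and write $\hat{\mathbf E}_i$ for the average over group $i$.
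3. Let $\hat\Sigma=\hat{\mathbf E}_1[xx^\top]$. Let $\hat{\mathbf U}$ and $\hat{\mathbf V}$ contain the $k$ leading left and right singular vectors of $\hat\Sigma^{-1/2}\hat{\mathbf E}_1[yx^\top]\hat\Sigma^{-1/2}$. Put $A_1=\hat\Sigma^{-1/2}\hat{\mathbf U}$ and $A_2=\hat\Sigma^{-1/2}\hat{\mathbf V}$.
4. Regress $A_1^\top y$ on $x$ in group 2, and $A_2^\top x$ on $y$ in group 3, by least squares. Let $\hat P_1,\hat P_2$ be the $d\times k$ coefficient matrices, and $\hat\Omega_1,\hat\Omega_2$ the unbiased residual covariance estimates.
5. Let $\hat\Gamma_1$ and $\hat\Gamma_2$ be the symmetric parts of $\hat{\mathbf E}_4[\hat P_1^\top xy^\top A_1]$ and $\hat{\mathbf E}_4[\hat P_2^\top yx^\top A_2]$. Let $\hat\Gamma_3=\hat{\mathbf E}_4[\hat P_2^\top yx^\top\hat P_1]$. Put
$$\hat R=\hat\Gamma_2^{-1/2}\hat\Gamma_3\hat\Gamma_1^{-1/2},\qquad \hat M_1=(\mathbf I_k-\hat R\hat R^\top)^{-1}\hat R\,\hat\Gamma_1^{-1/2},\qquad \hat M_2=\hat\Gamma_2^{-1/2}.$$
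6. For $t,t'\in\mathcal K$, put
$$H_1(t,t')=X_t^\top(n_0\hat{\mathbf E}_2[xx^\top])^{-1}X_{t'},\qquad H_2(t,t')=X_{t+1}^\top(n_0\hat{\mathbf E}_3[yy^\top])^{-1}X_{t'+1},$$
and let $\hat{\mathcal C}=\sum_{i=1}^2H_i\otimes\hat M_i\hat\Omega_i\hat M_i^\top$.
7. Draw a Gaussian vector $(G_t)_{t\in\mathcal K}$ with means $\hat M_1\hat P_1^\top X_t+\hat M_2\hat P_2^\top X_{t+1}$ and covariance $\frac12\mathbf I-\hat{\mathcal C}$. Independently for each $t\in\mathcal K$, set $\hat Y_t=1$ with probability $e^{-\|G_t\|^2}$.

All other $\hat Y_t$ are zero. If a step is undefined, the algorithm returns the zero vector.

**Theorem 4.1.** *Under Assumption 3, if $m/\big((\delta n+d)\log m\big)\to\infty$, then*
$$d_{TV}\big(\mathrm{Law}(\mathbf X_{n+1},\hat{\mathbf Y}_n),\mathbf S_n\big)\to0.$$

The number of cuts and the dimension enter through their sum. A direct plug-in errs by about $\sqrt{d/n_0}$ in each $W_t$, so the computation of Subsection 2.3 would involve their product. For instance, if $d=o(n/\log n)$ and $\delta=o(1/\log n)$, the theorem applies with $m=o(n)$.

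## 5. Future directions

Our constants are not optimized, and a practical version of Algorithm 3.3 would need more efficient factories. The algorithm also uses the bounds $s$, $L$ and $c_0$. It is natural to ask whether budget mode can adapt to them.

For nonlinear index models, Theorem 3.2 charges $\sqrt N\gamma$ for an estimated reduction. Theorem 4.1 avoids this charge in the Gaussian linear case, and we do not know whether it can be avoided in general. Minorizations over several steps, which give 1-dependent blocks, also remain to be treated.

## Appendix A. Proofs of the main results

*Proof of Lemma 3.1.* Condition on the past at the start $t$ of the round. Since $X_t\in S$, the variable $u(X_{t+1})$ has a density $g\ge c_0$ on $I$. Given $u(X_{t+1})=a\in I$, the variable $v(X_{t+2})$ has a density $\tilde p(a,b)$ on $I$. This density is an average of values $f(x,y)$ with $u(x)=a$ and $v(y)=b$, so $c_0\le\tilde p\le L$ and $|\tilde p-p|\le\gamma$.

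The pair $(\zeta,B)$ has density $g(a)/2$ on $\{B=1\}$ and $g(a)\tilde p(a,b)/2$ on $\{B=0\}$. The conditional probability of $B=1$ is therefore $1/(1+\tilde p(\zeta))$, and the claims follow. ∎

We prove Theorem 3.2 by studying two settings in parallel.

* **Exact setting.** Here $\gamma=0$ and the algorithm runs in exact mode. We put $h_z=q$ for every target $z$.
* **Ideal setting.** The algorithm runs in budget mode, with its last phase prolonged, under a modified law. In each round we generate, in this order, the probe, the choice between steps 2 and 3 of Algorithm 3.1, the label, and all remaining variables up to the start of the next round. Each receives its true conditional law, with one exception: when step 2 is chosen for a target $z$, the label is Bernoulli$(q_z(\zeta))$. We put $h_z=q_z$.

By Lemma 3.1, the ideal law is absolutely continuous with respect to the true law over any finite number of rounds. The lower bound on the density of the probe therefore still holds. In both settings, a label used in step 2 has conditional mean $h_z(\zeta)$.

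Let $\mathcal G$ be generated by $X_0,\dots,X_{n+1}$ and the set of targets. Say that a call to Algorithm 3.2 is *correct* if it ends almost surely and, given the past, returns 1 with probability $\frac12+\eta e(q)$. We write $\sum_{\rm acc}$ for a sum over the probes accepted outside these calls, with $r$ denoting the side in use.

**Lemma A.1.** *Consider the ideal setting, or the exact setting with all calls correct. Given $\mathcal G$, the words read by the factories of the different targets are independent. The word of a target $z$ has the same law as if its factory were fed with i.i.d. Bernoulli$(\pi_z)$ bits, where $\pi_z=\frac12+\eta q(z)$.*

*Proof.* For a target $z$ in state $e$, put $\pi(e)=\frac12+\eta e(h_z)$. This number lies in $[\frac14,\frac34]$, and $\pi([z])=\pi_z$. For an accepted probe,
$$(1-\lambda)\Big(\frac12+\frac{\eta w\,h_z(\zeta)}{1-\lambda}\Big)+\lambda\,\pi\Big(\frac{e-w[\zeta]}{\lambda}\Big)=\pi(e).\tag{A.1}$$

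For each target $i$, fix a word $\omega_i$ at the end of which its factory stops. Define $\mathcal M_i=0$ if the bits emitted so far for $i$ are not a prefix of $\omega_i$. Otherwise, let $\mathcal M_i$ be the product of the Bernoulli probabilities of the remaining letters of $\omega_i$. We use the parameter $\pi(e)$ for the first remaining letter and $\pi_z$ for the others. An empty product is 1.

Given the past and the probe, at most one $\mathcal M_i$ can change during a round. By (A.1), its conditional mean is unchanged. A correct call also preserves this mean, and a change of phase does not alter $e$. Hence $\prod_i\mathcal M_i$ is a martingale with values in $[0,1]$.

As long as some target is unfinished, each round emits a bit with probability bounded away from zero. The product is therefore eventually equal to the indicator that every factory reads its prescribed word. By bounded convergence, the conditional probability of this event is the initial value of the product, which is the probability claimed. These probabilities sum to one, so all factories stop. ∎

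The same proof applies to one target, a fixed side and words of length one. Thus, if the nested calls are correct, the run for $z'$ in step 2 of Algorithm 3.2 emits a bit with conditional mean $\pi_{z'}$.

**Lemma A.2.** *In the exact setting all calls are correct. The expected number of calls made directly by the targets of Algorithm 3.3 is at most $\mathbf E\sum_{\rm acc}r^s$.*

*Proof.* Consider one run of updates, with one or several targets. Let $V$ be the sum of $\varrho(e)$ over its targets, plus the number of calls it has made directly. At an accepted probe, $\varrho$ becomes 0 with probability $1-\lambda$, and at most $(\varrho+r^s)/\lambda$ with probability $\lambda$. A call replaces a term larger than 1 by 1. So the conditional mean increment of $V$ is at most $r^s$. Since $V$ starts at 0, the expected number of direct calls is at most the expected sum of $r^s$ over the probes accepted by the run. This gives the second claim, once the first is proved.

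Now take one call and give it depth 0. Fix $D\ge1$, and suppose that the nested calls of depth $D$ are answered by a correct oracle. We show by downward induction that each call of smaller depth is correct and makes on average at most $\frac12$ direct calls.

By the observation preceding the lemma, each input of its factory has conditional mean $\frac12+\eta e(q)/a$. The inputs are thus i.i.d. Their mean lies in the interval of the factory, because $|\eta e(q)|\le\frac14$. So the call is correct. Each input accepts on average at most $1/(1-\lambda)$ probes. The expected number of direct calls is therefore at most $K_a\,r(a)^s/(1-\lambda)\le\frac12$.

It follows that the oracle is used with probability at most $2^{-D}$. Until it is used, the oracle version coincides with the actual algorithm. Letting $D\to\infty$ shows that the actual call is correct. ∎

**Lemma A.3.** *One can choose $\Lambda$ and $C_0$ so that the following holds in both settings, for all $m\ge C_0(1+N)$. For $\alpha\in\{0,s,2s\}$,*
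$$\mathbf E\sum_{\rm acc}r^\alpha\le CNm^{-\alpha/(2k)}.\tag{A.2}$$
*The probability that the last phase has to be prolonged is at most $CN\exp(-cm^{1/(2k)})$.*

*Proof.* Let $R_j$ be the number of bits that the factories have yet to read after the scheduled end of phase $j$. Let $R_{-1}$ be the total number of bits read. We first prove that
$$\mathbf ER_j\le CN\exp(-c2^j),\qquad -1\le j\le j_*.\tag{A.3}$$
For $j=-1$ this follows from Lemma A.1.

*Demand.* For $A\subset I^2$, let $\nu(A)$ be the number of targets in $A$, and let $D(A)$ be the total number of bits they read. By Lemma A.1 and the exponential tails of the factory, there is a constant $\theta>0$ such that
$$\mathbf E\big[e^{2\theta D(A)}\mid\mathcal G\big]\le e^{2\nu(A)}.\tag{A.4}$$
The assumptions give $P(Z_t\in A\mid X_0,\dots,X_{t-1})\le L^2|A|$ for $t\ge1$. Condition successively along the even times and along the odd times, and combine the two bounds by the Cauchy–Schwarz inequality. This gives $\mathbf Ee^{\nu(A)}\le e^{C_2N|A|}$. Hence
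$$\mathbf E\big[e^{\nu(A)};\,\nu(A)\ge1\big]\le2\,\mathbf E\big[e^{\nu(A)}-1\big]\le2C_2N|A|\,e^{C_2N|A|}.\tag{A.5}$$

*Supply.* A cell $\Delta$ of side $r_j$ is said to have level $j$. Let $O(\Delta)$ be the number of bits emitted for its targets during the $m_j$ rounds of phase $j$. Let $R(\Delta)$ be the number they have yet to read afterwards. Call $\Delta$ *busy* if $R(\Delta)>0$. A busy cell contains an unfinished target throughout its phase.

While $\Delta$ contains an unfinished target, each round of its phase emits a bit there with conditional probability at least $c_1|\Delta|$. Here $c_1=c_0\kappa(1-\lambda)/2$, by Lemma 3.1 and (3).

Let $\mathcal T$ be a fixed family of cells, and put $O(\mathcal T)=\sum_{\Delta\in\mathcal T}O(\Delta)$. Each round adds 0 or 1 to this count. If it adds 1 with conditional probability $\pi$, its increment $\xi$ satisfies $\mathbf E[e^{-2\theta\xi}\mid\text{past}]\le\exp(-(1-e^{-2\theta})\pi)$. The resulting exponential supermartingale gives
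$$\mathbf E\big[e^{-2\theta O(\mathcal T)};\text{ all cells of }\mathcal T\text{ are busy}\mid\mathcal G\big]\le\exp\Big(-2c_2\sum_{\Delta\in\mathcal T}m_{\mathrm{level}(\Delta)}|\Delta|\Big),\tag{A.6}$$
where $2c_2=c_1(1-e^{-2\theta})$.

The constants $c_2$ and $C_2$ do not depend on $\Lambda$. Choose $\Lambda\ge4$ with $c_2\Lambda/8\ge4^k$. Since $r_0^{2k}\le4^k\Lambda/m$, we can then choose $C_0$ so large that
$$r_0\le r_*,\qquad C_2Nr_0^{2k}\le c_2\Lambda/8.$$
We have $2^{j_*}\le1/r_0\le\sqrt m/2$, and so $m_j\ge2^{-j-2}m$. Consequently $m_jr_j^{2k}\ge\Lambda2^{j-2}$.

*Trees of busy cells.* Let $\Delta$ be a busy cell of level $j$. Let $\mathcal T$ consist of $\Delta$ and of its descendants that are joined to it by a chain of busy cells. Let $A_{\mathcal T}$ be the union of the cells of level 0 in $\mathcal T$.

For a cell of positive level, $R$ is the sum of $R$ over its children, minus $O$. For a cell of level 0, $R=D-O$. Cells that are not busy have $R=0$. Therefore
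$$R(\Delta)=D(A_{\mathcal T})-O(\mathcal T)\le\theta^{-1}e^{\theta D(A_{\mathcal T})-\theta O(\mathcal T)}\,\mathbb I\{\nu(A_{\mathcal T})\ge1\}.$$

There are at most $2^{4^kt}$ possible trees with $t$ cells, since a tree is determined by listing the children of each of its cells. For such a tree, $|A_{\mathcal T}|\le\min(|\Delta|,\,tr_0^{2k})$, and the sum in (A.6) is at least $\Lambda(t-1)/4+\Lambda2^{j-2}$.

Sum over all trees. Apply the conditional Cauchy–Schwarz inequality with (A.4) and (A.6), and then use (A.5). This yields
$$\mathbf ER(\Delta)\le CN|\Delta|\sum_{t\ge1}2^{4^kt}\exp\Big(\frac{c_2\Lambda t}{8}-\frac{c_2\Lambda(t-1)}4-c_2\Lambda2^{j-2}\Big)\le CN|\Delta|\,e^{-c2^j}.$$
Summing over the cells of level $j$ proves (A.3).

Each accepted probe leads to an emission with conditional probability at least $1-\lambda$. So the expected number of probes accepted in phase $j$, including any prolongation, is at most $\mathbf ER_{j-1}/(1-\lambda)$. Thus
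$$\mathbf E\sum_{\rm acc}r^\alpha\le CNr_0^\alpha\sum_{j\ge0}2^{j\alpha}e^{-c2^{j-1}},$$
which gives (A.2). The last claim follows from (A.3) with $j=j_*$, since $2^{j_*}\ge cm^{1/(2k)}$. ∎

*Proof of Theorem 3.2.* We have $q/(1-q)=1/p$. By Lemmas A.1 and A.2, in both settings the factories return independent Bernoulli$(\delta_0/p(Z_t))$ variables given $\mathcal G$. Taking step 1 of Algorithm 3.3 into account, the $\hat Y_t$ are independent given $\mathbf X_{n+1}$, with success probabilities
$$\delta\,\mathbb I\{Z_t\in I^2\}/p(Z_t).\tag{A.7}$$

(b) When $\gamma=0$, (A.7) coincides with (1). The algorithm uses at most $\sum_j m_j\le m$ rounds, unless it calls Algorithm 3.2 or prolongs the last phase. By Lemmas A.2 and A.3, this happens with probability at most $CNm^{-s/(2k)}$.

(a) Compare the ideal and the true law up to the scheduled end of the last phase. Their conditional distributions differ only for the labels used in step 2. By Lemma 3.1 and (4), the two means of such a label differ by at most $Cr^s+\gamma$, and the true mean lies in $J$. The chain rule for the Kullback–Leibler divergence and (A.2) give
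$$\mathrm{KL}(\text{ideal}\,\|\,\text{true})\le C\,\mathbf E_{\rm ideal}\sum_{\rm acc}(r^{2s}+\gamma^2)\le CN\big(m^{-s/k}+\gamma^2\big).$$

In the ideal setting, omitting the prolongation changes the output with probability at most $\min(1,CNm^{-s/k})\le C\sqrt N\,m^{-s/(2k)}$. Finally, the divergence between the product laws (A.7) and (1) is at most $Cn\delta\gamma^2$. Pinsker's inequality and the triangle inequality complete the proof. ∎

*Proof of Theorem 3.3.* Write $P_0$ for the law when $p\equiv1$. Under $P_0$, the $X_t$ are i.i.d. uniform. The true splitting variables are then i.i.d. Bernoulli$(\delta)$ and independent of the trajectory.

**(a)** Suppose that $m_n/n\to\rho<\infty$ along a subsequence. Put $\psi(x,y)=2\cos(2\pi x_1)\cos(2\pi y_1)$ and $p_n=1+\psi/\sqrt n$. For large $n$, this density defines a chain in $\mathcal P$. The likelihood ratios with respect to $P_0$, for the observations and for the split chain, are respectively
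$$\prod_{t\le n+m_n}\Big(1+\frac{\psi(Z_t)}{\sqrt n}\Big)\qquad\text{and}\qquad\prod_{t\le n}\Big(1+\frac{(1-Y_t)\psi(Z_t)}{(1-\delta)\sqrt n}\Big).$$

By the martingale central limit theorem, their logarithms converge under $P_0$ to $\mathcal N(-\sigma^2/2,\sigma^2)$, with $\sigma^2=1+\rho$ and $\sigma^2=1/(1-\delta)$ respectively. For a likelihood ratio $\mathcal L$, the total variation distance is $\mathbf E_0(1-\mathcal L)_+$. It therefore converges to a strictly increasing function of $\sigma$. A procedure cannot increase total variation distance, so $1+\rho\ge1/(1-\delta)$.

**Construction for (b) and (c).** Fix a small $\varepsilon>0$. Choose a smooth function $\chi$, supported in the interior of $I$, with $|\chi|\le1$ and $\int\chi=0$. Choose it so that $\psi(x,y)=\chi(x)\chi(y)$ has modulus 1 outside a set of measure at most $\varepsilon$.

Divide $I$ into $K=\lceil(M/\varepsilon)^{1/(2k)}\rceil^k$ equal cubes, called *boxes*. Then $M/K^2\le\varepsilon$. In this proof, a *cell* is a product of two boxes, and $\psi_\Delta$ is the rescaled copy of $\psi$ on the cell $\Delta$. For $\sigma_\Delta\in\{-1,0,1\}$, put
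$$h_\sigma=\sum_\Delta\sigma_\Delta\psi_\Delta,\qquad p_\sigma=1+bh_\sigma.$$
If $0<b\le c_\varepsilon M^{-s/(2k)}$, with $c_\varepsilon\le\frac12$ small enough, then $p_\sigma$ defines a stationary chain in $\mathcal P$.

All iterates of $p_\sigma$ are bounded by 2. So an event involving at most six of the $X_t$ has probability at most $2^6$ times its $P_0$-probability. We use this to compute all counts below under $P_0$.

Let $n_\Delta$ be the number of $t\le M$ with $Z_t\in\Delta$. Write $n(z)=n_\Delta$ for $z\in\Delta$. Under $P_0$ we have three estimates.

(i) For $t\ne t'$, the points $Z_t$ and $Z_{t'}$ share a cell with probability $K^{-2}$.

(ii) For $t\ne t'$, we have $\mathbf E_0\,n(X_t,X_{t'+1})\le\varepsilon+3/K$. Indeed, $Z_i$ lies in the cell of $(X_t,X_{t'+1})$ with probability $K^{-2}$, except possibly for $i\in\{t,t',t'+1\}$. For these $i$ the probability is at most $1/K$.

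(iii) For all $t,t'$, we have $\mathbf E_0\,n(X_t,X_{t'})^2\le C$. Indeed, at most four transitions involve $X_t$ or $X_{t'}$. Given these two states, the other transitions split by parity into two binomial counts with mean at most $\varepsilon$.

**(b)** Here the constants may depend on $a$ and $A$. Put $N_a=\lfloor an\rfloor$. Since $M\le An^{k/s}$, we may take $b=c_3/\sqrt n$, with $c_3$ depending on $\varepsilon$ and $A$. Let the $\sigma_\Delta$ be independent uniform signs.

The likelihood factorizes over the cells. Given the data and the selected times, the signs are therefore independent, with means
$$\bar\sigma_\Delta=\tanh\Big(\sum_{t\le M}\operatorname{artanh}\big(b\psi_\Delta(Z_t)\big)\Big),\qquad|\bar\sigma_\Delta|\le bn_\Delta.$$
Put $\bar h=\sum_\Delta\bar\sigma_\Delta\psi_\Delta$, so that $|\bar h(z)|\le b\,n(z)$. Call $t$ *good* if $n(Z_t)=1$ and $\sum_\Delta|\psi_\Delta(Z_t)|=1$. For good $t$ we have $\bar h(Z_t)=b$.

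For $j\le N_a$, let $\xi_j$ be the last state of $\mathbf B_{2j-1}$ and $\xi_j'$ the first state of $\mathbf B_{2j}$. Define
$$T=\sum_jh_\sigma(\xi_j,\xi_j')-\frac1{N_a-1}\sum_{i\ne j}h_\sigma(\xi_i,\xi_j').$$

Suppose first that, given $\sigma$, the blocks are i.i.d. with an arbitrary law. The $2N_a$ arguments of $T$ are then independent, and identically distributed within each of the two families. Hence $\mathbf ET=0$. Changing one argument changes $T$ by at most 4, so the Efron–Stein inequality gives $\mathbf ET^2\le8N_a$.

For the actual blocks, we claim that
$$\mathbf ET\ge c\sqrt n,\qquad\mathbf ET^2\le Cn.\tag{A.8}$$
Here $(\xi_j,\xi'_j)=Z_{\tau_{2j}}$. Whichever times are selected, the posterior mean of $T$ is at least
$$bN_a-b\sum_{t\le n,\ t\text{ not good}}\big(1+n(Z_t)\big)-\frac b{N_a-1}\sum_{t\ne t'\le n}n(X_t,X_{t'+1}).$$
We have $1+n(Z_t)\le3(n(Z_t)-1)$ when $n(Z_t)\ge2$. So, by (i) and the choice of $\psi$, the first sum has mean at most $C\varepsilon n$. By (ii), the second sum has mean at most $Cn^2(\varepsilon+1/K)$. These two constants are absolute. For $\varepsilon=\varepsilon(a)$ small and $n$ large, we obtain $\mathbf ET\ge bN_a/2$.

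For the second moment, write $T=\sum_\Delta\sigma_\Delta T_\Delta$, where the $T_\Delta$ are functions of the blocks. Then $\sum_\Delta|T_\Delta|\le2N_a$, and
$$|T_\Delta|\le w_\Delta:=\#\{t\le n:Z_t\in\Delta\}+\frac{\#\{t,t'\le n+1:(X_t,X_{t'})\in\Delta\}}{N_a-1}.$$
The posterior second moment of $T$ is at most
$$\sum_\Delta T_\Delta^2+\Big(\sum_\Delta bn_\Delta|T_\Delta|\Big)^2\le\sum_\Delta w_\Delta^2+2N_ab^2\sum_\Delta n_\Delta^2w_\Delta.$$
By (iii), $\mathbf E\sum_\Delta n_\Delta^2w_\Delta\le Cn$. Also $N_ab^2\le C$.

Let $V$ count the pairs $t,t'\le n+1$ such that $X_t$ and $X_{t'}$ share a box. Then
$$\sum_\Delta w_\Delta^2\le2\sum_{t\le n}n(Z_t)+\frac{2V^2}{(N_a-1)^2}.$$
Under $P_0$, the indicators of distinct unordered pairs are pairwise independent, so $\mathbf E_0V^2\le C(n+n^2/K)^2$. Since $K^2\ge n$, the right-hand side above has mean at most $Cn$. This proves (A.8).

For each $\sigma$, choose any i.i.d. law for the blocks. Let $P$ and $P'$ be the joint laws of $\sigma$ and the blocks, in the actual case and in the i.i.d. case. By the Cauchy–Schwarz inequality,
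$$c\sqrt n\le\mathbf E_PT-\mathbf E_{P'}T\le\big(2d_{TV}(P,P')\big)^{1/2}\big(\mathbf E_PT^2+\mathbf E_{P'}T^2\big)^{1/2}.$$
Thus $d_{TV}(P,P')\ge c$. This distance is the average over $\sigma$ of the distances between the conditional laws. Since the i.i.d. laws were arbitrary, (b) follows.

**(c)** Since $M\le An^{2k/s}$, we may take $b=c_4/n$. Given a path $x$ of length $n+1$, with transitions $z_1,\dots,z_n$, and given $y\in\{0,1\}^n$, define $\sigma(x,y)$ as follows. If $\Delta$ contains exactly one of these transitions, say $z_t$, and if $y_t=1$ and $|\psi_\Delta(z_t)|=1$, put $\sigma_\Delta=\psi_\Delta(z_t)$. In all other cases put $\sigma_\Delta=0$.

Let $G(x,y)$ be the number of nonzero coordinates, and write $G=G(\mathbf X_{n+1},\hat{\mathbf Y}_n)$. Let $H$ count the times $n<t\le M$ for which $Z_t$ shares a cell with one of $Z_1,\dots,Z_n$. By exactness under $P_0$ and by (i),
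$$\mathbf E_0G\ge\delta n(1-2\varepsilon),\qquad\mathbf E_0H\le\varepsilon n.$$

Let $\mathcal A$ be the event that the procedure stops without reading beyond $X_{M+1}$. There are finitely many $\sigma$ and $y$. So, for almost every $x$ and simultaneously for all $\sigma$ and $y$,
$$\mathbf E_0\Big[\mathbb I_{\mathcal A}\,\mathbb I\{\hat{\mathbf Y}_n=y\}\prod_{t=n+1}^Mp_\sigma(Z_t)\ \Big|\ \mathbf X_{n+1}=x\Big]\le P_\sigma\big(\hat{\mathbf Y}_n=y\mid\mathbf X_{n+1}=x\big).$$
Take $\sigma=\sigma(x,y)$. By exactness, the right-hand side equals $P_0(\hat{\mathbf Y}_n=y)(1+b)^{-G(x,y)}$. The product on the left is at least $(1-b)^H$. Multiply by $(1+b)^{G(x,y)}$, sum over $y$, and integrate over $x$. We obtain
$$\mathbf E_0\big[\mathbb I_{\mathcal A}\,e^{\Xi}\big]\le1,\qquad\text{where }\ \Xi=G\log(1+b)+H\log(1-b).$$

Now $b(G/2-2H)\le\Xi\le c_4$. For $\varepsilon=\varepsilon(\delta)$ small, this gives $\mathbf E_0\Xi\ge\delta c_4/4$. Since $e^\Xi\ge1+\Xi$,
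$$1\ge P_0(\mathcal A)+\mathbf E_0\Xi-c_4P_0(\mathcal A^c).$$
Hence $P_0(\mathcal A^c)\ge\delta c_4/(4+4c_4)$. ∎

*Proof of Corollary 3.4.* In $\mathcal P$, each round takes two observations, so claim 1 follows from Theorem 3.2.

The condition $\liminf m_n/n>0$ follows from Theorem 3.3(a). In the exact case, we apply it to the procedure truncated after $m_n$ additional observations. Suppose now that $m_n/n^\vartheta$ is bounded along a subsequence. Then $M=n+m_n=O(n^\vartheta)$ along that subsequence. For exact splitting this contradicts part (c). For asymptotic splitting, note that the true split chain has more than $2\lfloor\delta n/4\rfloor$ cuts by time $n$, with probability tending to one. So the first $2\lfloor\delta n/4\rfloor$ computed blocks would be asymptotically i.i.d., which contradicts part (b).

For the last assertion, if $s>k$, split a small fixed fraction of the observations and use the rest as the continuation. If $s\le k$, apply part (b) with $M=n$. ∎

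*Proof of Theorem 4.1.* An invertible linear change of coordinates changes $A_1^\top y$ and $A_2^\top x$ only by orthogonal transformations of $\mathbb R^k$. These leave the law of the output unchanged. We may therefore assume that $\Sigma=\mathbf I_d$, so that $\mathbf F=\mathbf U\mathbf D\mathbf V^\top$ and $\|\mathbf F\|\le\rho_+$. The hypothesis says that $(N+d)/n_0\to0$, where $N=\delta n$.

*Reduction to independent pairs.* The mutual information between $X_t$ and $X_{t+g}$ is
$$-\tfrac12\log\det\big(\mathbf I-\mathbf F^g(\mathbf F^g)^\top\big)=O(\rho_+^{2g}).$$
By Pinsker's inequality and the Markov property, making the two sides of one gap independent costs $O(m^{-2})$ in total variation. At a total cost $O(1/m)$, we may assume that the pairs are i.i.d. and independent of $\mathbf X_{n+1}$.

*The regressions.* Since $d/n_0\to0$, the empirical second moment matrix of $(x,y)$ in each group is consistent in operator norm [18, Theorem 4.7.1]. The Davis–Kahan theorem for singular vectors [20] then gives $A_1=\mathbf UO+o_P(1)$ and $A_2=\mathbf VO'+o_P(1)$, with $O$ and $O'$ orthogonal.

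Given group 1, both regressions are Gaussian linear models. Their coefficients are $P_1=\mathbf F^\top A_1$ and $P_2=\mathbf FA_2$, and their residual covariances $\Omega_1,\Omega_2$ are $O_P(1)$. The matrices $P_1$ and $P_2$ have the same column spaces as $\mathbf V$ and $\mathbf U$, with probability tending to one. Their singular values lie within $o_P(1)$ of $[\rho_-,\rho_+]$.

Given also the regressors, the errors $\hat P_i-P_i$ are independent centred Gaussian matrices. Their covariance operators have norm $O_P(1/n_0)$. Thus $\|\hat P_i\|=O_P(1)$, and the $k\times k$ matrices
$$\mathbf V^\top(\hat P_1-P_1),\qquad\mathbf U^\top(\hat P_2-P_2),\qquad\hat\Omega_i-\Omega_i$$
are all $O_P(n_0^{-1/2})$.

*The normalizing matrices.* Put $\Gamma_1=P_1^\top P_1$, $\Gamma_2=P_2^\top P_2$ and $\Gamma_3=P_2^\top\mathbf FP_1$. Define $R$, $M_1$, $M_2$ from them as in step 5.

Given groups 1 to 3, the three averages in step 5 have means $\hat P_1^\top P_1$, $\hat P_2^\top P_2$ and $\hat P_2^\top\mathbf F\hat P_1$. Their fluctuations are $O_P(n_0^{-1/2})$. These means involve $\hat P_1$ and $\hat P_2$ only through $\mathbf V^\top\hat P_1$ and $\mathbf U^\top\hat P_2$. Hence $\hat\Gamma_i-\Gamma_i=O_P(n_0^{-1/2})$.

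We have $P_1\Gamma_1^{-1/2}=\mathbf VO_1$ and $P_2\Gamma_2^{-1/2}=\mathbf UO_2$, with $O_1$ and $O_2$ orthogonal. Therefore $R=O_2^\top\mathbf DO_1$, and
$$M_1P_1^\top x+M_2P_2^\top y=O_2^\top W(x,y).\tag{A.9}$$
All matrices inverted in step 5 are well conditioned with probability tending to one. So $\hat M_i-M_i=O_P(n_0^{-1/2})$.

*The covariance.* For a unit vector $w$, the Gaussian sequence $(w^\top X_t)$ has a covariance matrix of norm at most $(1+\rho_+)/(1-\rho_+)$. Thus, given $\mathcal K$, every bilinear form in unit vectors of the matrix with rows $X_t$, $t\in\mathcal K$, is Gaussian with bounded variance. A union bound over $\frac14$-nets of the two unit spheres shows that this matrix has squared norm $O_P(N+d)$. The same holds for the rows $X_{t+1}$. Hence $\|H_i\|=O_P((N+d)/n_0)=o_P(1)$.

Put $\mathcal C=\sum_iH_i\otimes M_i\Omega_iM_i^\top$. Then $\|\mathcal C\|=o_P(1)$. In Frobenius norm,
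$$\|\hat{\mathcal C}-\mathcal C\|_F\le(\#\mathcal K)^{1/2}\big(\|H_1\|+\|H_2\|\big)\,O_P(n_0^{-1/2})=o_P(1).$$

*Conclusion.* Let $(G_t^\circ)$ be drawn as in step 7, with $M_i$ and $\mathcal C$ in place of $\hat M_i$ and $\hat{\mathcal C}$. Given all the data and $\mathcal K$, both $G$ and $G^\circ$ are Gaussian. With probability tending to one, their covariances are at least $\frac14\mathbf I$. These covariances differ by $o_P(1)$ in Frobenius norm. The squared distance between the means is $O_P(N/n_0)$, because $\mathbf X_{n+1}$ is independent of the groups and $\|\hat P_i\|=O_P(1)$. The conditional total variation distance between $G$ and $G^\circ$ is therefore $o_P(1)$.

Now condition only on $\mathbf X_{n+1}$, $\mathcal K$, group 1, and the regressors of groups 2 and 3. These determine $\mathcal C$, and we work on the event $\|\mathcal C\|\le\frac14$. By (A.9), $G^\circ_t-O_2^\top W_t$ is the sum of
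$$M_1(\hat P_1-P_1)^\top X_t+M_2(\hat P_2-P_2)^\top X_{t+1}$$
and the added noise. These two families are independent, centred and Gaussian, with covariances $\mathcal C$ and $\frac12\mathbf I-\mathcal C$. So the $G_t^\circ$ are independent, with laws $\mathcal N(O_2^\top W_t,\frac12\mathbf I_k)$. The resulting splitting variables are independent, with success probabilities
$$\mathbf E\,e^{-\|G^\circ_t\|^2}=2^{-k/2}e^{-\|W_t\|^2/2}.$$
Averaging over $\mathcal K$ gives (5), up to an error $o(1)$ in total variation. ∎
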